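\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Gm}{\mathcal{G}}
\newcommand{\Lib}{\mathcal{L}}
\newcommand{\Ty}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\BT}{\mathit{BT}}
\newcommand{\eff}{\mathit{eff}}
\newcommand{\wrap}{\mathit{wrap}}
\newcommand{\lift}{\mathit{lift}}
\newcommand{\pre}{\mathit{pre}}
\newcommand{\pend}{\mathit{pend}}
\newcommand{\Sum}{\mathit{Sum}}
\newcommand{\Al}{\mathit{Al}}
\newcommand{\Inf}{\mathit{Inf}}
\newcommand{\inp}{\mathit{in}}
\newcommand{\out}[1]{\mathsf{#1}}
\newcommand{\cmp}[1]{\mathit{#1}}
\newcommand{\nx}{{\bigcirc}}
\newcommand{\head}[1]{\medskip\noindent{\sf #1}:}

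\title{Synthesis from Higher-Order Libraries:\\ A Classification by Interface Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To synthesize a system from a library is to produce the code that connects
the library's components. Known decidability results for temporal
specifications restrict this code, either to a static wiring of gotos or of
calls and returns, or to programs over a set of variables fixed in advance.
We lift the restriction and allow every recursive program of the simply typed
$\lambda$-calculus with one base type.

For finite-state components and LTL specifications we determine the
complexity of this problem for every set of interface types. It is complete
for PSPACE, EXPSPACE, 2EXPTIME or 3EXPTIME if all the types have order at
most two, and undecidable otherwise. Order two contains the recursive
components of Lustig and Vardi, which may now be composed using lexically
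scoped exceptions. At this order synthesis is 3EXPTIME-complete for LTL,
although it is undecidable for CTL$^*$. For LTL, doubly exponentially many
simultaneously live handlers always suffice and are sometimes necessary.
Every type of order three or more has a fixed library for which synthesis is
undecidable already for safety specifications.
\end{abstract}

\section{Introduction}

A programmer who uses a library does much more than decide which component
calls which. She writes auxiliary procedures, passes callbacks, installs
exception handlers, and keeps the objects that the library hands out for later
use. Nobody tells her beforehand how many variables she may declare. This paper
asks for which libraries such code can be produced automatically from a
temporal specification.

Temporal synthesis in the sense of Pnueli and Rosner \cite{PR89} builds a
transducer without any library. Lustig and Vardi introduced synthesis from
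component libraries, and proved it 2EXPTIME-complete when components pass
control by ``goto'' \cite{LV09} and when they pass it by ``call and return''
\cite{LV11}. They stressed that function libraries, object libraries and
other kinds of libraries each pose their own version of the problem. Later work
treated hierarchical \cite{AMM14}, open pushdown \cite{DL16} and probabilistic
\cite{LNV14,CDV15} components, all of them linked statically. The most general
result that we know of is due to Salvati and Walukiewicz \cite{SW13}. It covers
simply typed recursive components of any order and specifications in monadic
second-order logic (MSO), provided that the variables and types of the
connecting code come from a finite set given in advance. Comparable bounds are
imposed in the synthesis of reactive programs \cite{Mad11} and in synthesis by
bounded combinatory logic \cite{DGMRU12}. Under such a bound, the answer
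``unrealizable'' leaves open whether one more variable would have helped.

We study the problem with no bound. The connecting code is an arbitrary term of
the $\lambda Y$-calculus, that is, the simply typed $\lambda$-calculus with
recursion. In continuation-passing style, a mechanism for passing control is
then just the type of a component. Goto components have order one. The
recursive components of \cite{LV11} have order two. A component that hands a
method or a resumable continuation to its client has order three or more.

Our main result, Theorem~\ref{thm:main}, gives the exact complexity of LTL
synthesis from finite-state components for \emph{every} set of types. The
problem is decidable precisely when all the types have order at most two. Thus
the interfaces of \cite{LV11} lie at the highest order for which unrestricted
synthesis is possible. The cases of order below two are essentially known, and
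the substance of the theorem is at orders two and three. At order two the
problem is 3EXPTIME-complete. The upper bound also holds for the nested-words
temporal logic NWTL used in \cite{LV11}, and decidability extends to components
that are internally arbitrary $\lambda Y$-terms. At order three, a library that
hands out immutable objects with a single method already makes the problem
undecidable.

The difficulty at order two is that code may jump to any return point in its
lexical scope, abandoning all the calls in between. A composition is therefore
a tree with unboundedly many overlapping pointers, and the tree automata of
\cite{LV11} cannot read it. There is good reason to expect undecidability here.
Abstracting the names of an order-two library gives a term of order three, the
order at which Loader proved $\lambda$-definability undecidable \cite{Loa01}.
Indeed, for CTL$^*$ the problem is undecidable (Corollary~\ref{cor:ctl}).

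What saves linear time is that an activation of a piece of code ends with at
most one jump. Once we guess how each call may return, every jump can be checked
independently of the others. The check depends on a bounded amount of
information about its target, which we call an \emph{allowance} and which can be
computed from the root downwards. Two targets with the same allowance are
interchangeable, so synthesis becomes a finite game on sets of allowances.

Several ingredients have earlier sources. Guessing how a call returns is the
method of Walukiewicz \cite{Wal01}, and our local graphs follow \cite{LV11}.
That a word-generating term uses at most one of its ground arguments was
exploited in \cite{AMO05}, and identifying variables by finite information is
familiar from low-order matching \cite{CJ97}. In the 3EXPTIME lower bound one
player may object to a claim of the other, as in LTL pushdown games
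\cite{LMS04}. The undecidability proof specifies a queue in the manner of Wolper
\cite{Wol86}, and is related to \cite{Loa01} and to the undecidability of
universality for register automata \cite{NSV04}.

\section{Preliminaries}

\head{Types and terms}
Types are built from one base type $o$. Every type has the form
$\tau_1\to\dots\to\tau_p\to o$, where $p$ is its \emph{arity}. Its \emph{order}
is $0$ if $p=0$, and otherwise one more than the largest order of a $\tau_j$.
We write $\tau^p\to\rho$ for $\tau\to\dots\to\tau\to\rho$ with $p$ copies of
$\tau$. A \emph{$\lambda Y$-term} is a simply typed $\lambda$-term that may
contain constants and fixed-point operators $Y:(\tau\to\tau)\to\tau$, with the
rule $YM\to M(YM)$. A finite system of recursive equations can be written as
such a term. The divergent term $Y(\lambda s.s)$ of type $o$ is denoted by
$\Omega$.

The \emph{B\"ohm tree} $\BT(M)$ is the possibly infinite $\eta$-long normal
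form of $M$, with $\bot$ in place of ground subterms that have no head normal
form. We use two known facts.
\begin{description}
\item[(F1)] The B\"ohm tree of a substitution instance $M[\bar N/\bar c]$ is
obtained by substituting the trees $\BT(N_i)$ in $\BT(M)$ and normalizing the
resulting infinite term \cite{KKSV97}.
\item[(F2)] Given a closed $\lambda Y$-term $M$ of type $o$ whose constants have
order at most one, and an MSO sentence, it is decidable whether $\BT(M)$
satisfies the sentence \cite{Ong06,SW14}.
\end{description}

\head{Behaviors}
Let $\Sigma_I=\{0,\dots,d-1\}$ and $\Sigma_O$ be finite nonempty input and output
alphabets. Every $a\in\Sigma_O$ is a constant of type $o^d\to o$. The term
$a\,N_0\cdots N_{d-1}$ outputs $a$, reads an input $i$, and continues as $N_i$.
We abbreviate $a\,N\cdots N$ by $a;N$, and $Y(\lambda s.\,a;s)$ by $a^\omega$.
The \emph{behavior} of a closed term of type $o$ over these constants is its
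B\"ohm tree. A branch of the behavior spells a word of \emph{input-output
letters} $(a,i)$. LTL formulas have the atoms $a$ and $\inp=i$. A behavior
\emph{satisfies} $\varphi$ if it contains no $\bot$ and all its branches satisfy
$\varphi$.

\head{Nested words and NWBA}
In a nested word every letter is internal, a call, or a return, and calls and
returns are matched like parentheses. An unmatched call is \emph{pending}. Our
words have no unmatched returns. A \emph{nested-word B\"uchi automaton} (NWBA)
$\A=\langle Q,Q_0,Q_f,P,P_f,\delta_i,\delta_c,\delta_r\rangle$ has three kinds
of transitions:
\begin{itemize}
\item internal transitions $(q,\alpha,q')\in\delta_i$;
\item call transitions $(q,\alpha,q',h)\in\delta_c$, which attach a symbol
$h\in P$ to the call;
\item return transitions $(q,h,\alpha,q')\in\delta_r$, which require $h$ to be
attached to the matching call.
\end{itemize}
A run on an infinite word is accepting if it starts in $Q_0$, visits $Q_f$
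infinitely often, and attaches symbols of $P_f$ to all pending calls. The only
fact we need about NWTL is that a formula has an equivalent NWBA of exponential
size \cite{AABEIL08}.

\head{Parity games}
A B\"uchi word automaton with $n$ states has an equivalent deterministic parity
automaton with $2^{O(n\log n)}$ states and $O(n)$ priorities, whose transitions
can be computed on the fly in polynomial space \cite{Pit07}. A parity game with
$N$ vertices and $c$ priorities can be solved, and a positional winning strategy
found, in time $N^{O(c)}$ \cite{Zie98}.

\section{The computational model}

\head{Components and programs}
A \emph{component} is a closed $\lambda Y$-term over $\Sigma_O$. It is
\emph{finite-state} if it is written in $\eta$-long $\beta$-normal form and
uses fixed points only at type $o$, that is, only as loops. A \emph{library}
$\Lib$ is a finite set of components. Its order is the largest order of their
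types, and its size $|\Lib|$ includes these types. Each component has a
\emph{name}, which is a constant of the same type.

A \emph{program} over $\Lib$ is a closed $\lambda Y$-term of type $o$ whose only
constants are names of components. So a program performs input and output only
through the library, but its variables, types and recursion are unrestricted. It
\emph{realizes} $\varphi$ if replacing the names by the components gives a term
whose behavior satisfies $\varphi$. For a set $\Ty$ of types, the
\emph{$\Ty$-realizability problem} is: given a library of finite-state
components with types in $\Ty$ and an LTL formula $\varphi$, decide whether some
program realizes $\varphi$. The \emph{synthesis problem} also asks for the
program.

For example, a goto component with $p$ exits has type $o^p\to o$. A procedure
with $n_R$ return values has type $\pi=o^{n_R}\to o$, since it takes one
continuation for each value. A recursive component with $n_C$ calls then has
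type $\pi^{n_C}\to\pi$, and a composition in the sense of \cite{LV11} is a
system of equations $F_i=C_i\,F_{i_1}\cdots F_{i_{n_C}}$. General programs can do
more with the same components. If $n_C=n_R=1$, then in
\[
C\,\bigl(\lambda x.\;C'\,(\lambda y.\,x)\,N'\bigr)\,N
\]
the callee of $C'$ does not return to $C'$ through $y$. It jumps to $x$, which
abandons $C'$ and resumes $C$. In other words, it throws an exception to a
lexically enclosing handler.

\head{Composition trees}
A \emph{composition tree} is a possibly infinite closed $\eta$-long normal term
of type $o$ over the names, in which $\bot$ may occur. Its behavior is obtained
by substituting the B\"ohm trees of the components and normalizing. By (F1), a
program has the same behavior as its B\"ohm tree, which is a composition tree.

For the rest of this section, and in Section~\ref{sec:alg} unless stated
otherwise, the library has order at most two. We call the arguments of a
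component its \emph{ports}. Port $j$ has type $o^{k_j}\to o$ for some
$k_j\ge0$. We add $\Omega$ to the library as a component without ports and use
it in place of $\bot$. This changes nothing, because a program can define
$\Omega$ itself.

Nodes of a composition tree are now words of port numbers, and are of two kinds.
A \emph{component node} $v$ carries a component and has a child $vj$ for each
port $j$. The edge to $vj$ binds $k_j$ variables of type $o$, the \emph{labels}
$(vj,1),\dots,(vj,k_j)$. A label $(u,m)$ is \emph{in scope} at $v$ if $u$ is a
prefix of $v$, possibly $v$ itself. A \emph{jump} is a leaf that carries a label
in scope. A label is \emph{live} at $v$ if it is in scope at $v$ and occurs in
the subtree of $v$. The \emph{width} of the tree is the supremum of the number
of live labels at a node. The compositions of \cite{LV11} have width at most
$n_R$. The tree of a general program may have infinite width.

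\head{Computations}
The \emph{states} of a component $C$ with $p$ ports are the subtrees of
$\BT(C\,f_1\cdots f_p)$, where the $f_j$ are fresh constants. The whole tree is
the initial state. A state is an \emph{action state} $a\,s_0\cdots s_{d-1}$, a
\emph{call state} $f_j\,s_1\cdots s_{k_j}$ with \emph{re-entry states}
$s_1,\dots,s_{k_j}$, or $\bot$. The states of a finite-state component are
represented by its ground subterms.

A \emph{configuration} is a triple $(v,s,\gamma)$ or $(v,x,\gamma)$. Here $s$ is
a state of the component at $v$, and $x$ is a label in scope at $v$ to which
control is being transferred. The stack $\gamma$ holds a call state for each
proper ancestor of $v$. Let $\mathit{start}(v)$ be the initial state of the
component at $v$, or the label at $v$ if $v$ is a jump. With $C$ the component
at $v$, the steps are the following.
\begin{enumerate}
\item {\bf Internal}. If $s=a\,s_0\cdots s_{d-1}$, then $(v,s,\gamma)$ moves to
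$(v,s_i,\gamma)$ with the letter $(a,i)$, for any input $i$. If $s=\bot$, it
moves to itself with the letter $\mathit{idle}$.
\item {\bf Call}. If $s$ is a call state of port $j$, then $(v,s,\gamma)$ moves
to $(vj,\mathit{start}(vj),\gamma s)$ with the call letter $(C,j)$.
\item {\bf Return}. If $x=(vj,m)$, then $(vj,x,\gamma s)$ moves to
$(v,s_m,\gamma)$ with the return letter $(C,j,m)$. For any other label $x$ it
moves to $(v,x,\gamma)$ with the return letter $(C,j,0)$.
\end{enumerate}
A \emph{computation} is an infinite sequence of steps from
$(\varepsilon,\mathit{start}(\varepsilon),\varepsilon)$. We also use this term
for the nested word that it spells. A program realizes an NWTL formula if all
the computations of its tree satisfy the formula.

These rules are the Krivine machine (see \cite{SW14}) specialized to our terms.
A configuration $(v,s,\gamma)$ stands for the term $s$ with each $f_j$ replaced
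by the $j$-th argument of the node $v$. A label $(uj,m)$ stands for the term of
$(u,s_m,\gamma')$, where $s$ is the call state stored for $u$ and $\gamma'$ is
the stack below it. Returns leave the term unchanged, and calls carry out its
head reduction. A call that takes no $\beta$-step uses a port with $k_j=0$, and
either enters a component without ports or leads to a stack shorter than before
the call. Hence an infinite sequence of calls and returns is an infinite head
reduction. So the input-output letters of the computations spell exactly the
branches of the behavior, and a computation has finitely many such letters
exactly when its branch ends in $\bot$.

\section{Higher-order-library synthesis algorithm}\label{sec:alg}

We describe the forbidden computations by an NWBA $\A$, and call a composition
tree \emph{correct} if $\A$ accepts none of its computations. All the upper
bounds above PSPACE in the decidable cases rest on the following theorem.

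\begin{theorem}\label{thm:game}
Let $\Lib$ be a library of order at most two, let $\A$ be an NWBA with $n$
states, and let $K=2^{2n^2}$.
\begin{enumerate}
\item It is decidable whether a correct composition tree exists. If one exists,
then one can construct a program whose tree is correct and has width at most
$K$. The program is a system of recursive procedures whose parameters all have
type $o$.
\item If the components are finite-state and $k\le K$, then in time
$2^{(k+1)\,\mathrm{poly}(|\A|,|\Lib|)}$ one can decide whether there is a correct
tree of width at most $k$, and if so construct a program with such a tree.
\item If the components are finite-state and have at most one port each, then the
existence of a correct tree is decidable in space $\mathrm{poly}(|\A|,|\Lib|)$.
\end{enumerate}
\end{theorem}

Together with the lower bounds of Section~\ref{sec:lower}, it yields the
classification.

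\begin{theorem}\label{thm:main}
Let $\Ty$ be a nonempty set of types. The $\Ty$-realizability problem is
\begin{enumerate}
\item PSPACE-complete, if $\Ty=\{o\}$;
\item EXPSPACE-complete, if the largest order in $\Ty$ is one or two and all
arities are at most one;
\item 2EXPTIME-complete, if the largest order is one and some arity is at least
two;
\item 3EXPTIME-complete, if the largest order is two and some arity is at least
two;
\item undecidable, and $\Sigma^0_1$-complete, if some type has order at least
three.
\end{enumerate}
Each lower bound holds for a fixed library that depends only on $\Ty$. In cases
1--4 a realizing program can be constructed whenever there is one, and NWTL
realizability is in 3EXPTIME. For libraries of order at most two, LTL and NWTL
synthesis remain decidable when the components are not finite-state.
\end{theorem}

\begin{proof}
In case 1 the tree of a program is a single name or $\bot$, so it suffices to
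model check each component, which takes polynomial space \cite{SC85}. In case 5
we enumerate the programs and check each by (F2), which gives membership in
$\Sigma^0_1$.

For order at most two, let $\A$ accept the nested words that have finitely many
input-output letters or whose input-output letters violate $\varphi$. It needs
$2^{O(|\varphi|)}$ states \cite{VW94}. For NWTL, take an NWBA for $\neg\varphi$.
A program realizes $\varphi$ iff its tree is correct. Part 1 of
Theorem~\ref{thm:game} gives decidability and a program. Part 3 gives case 2.
At order one there are no labels, so part 2 with $k=0$ gives case 3. Part 2 with
$k=K$ gives case 4 and the bound for NWTL. The lower bounds are proved in
Section~\ref{sec:lower}.
\end{proof}

We now prove Theorem~\ref{thm:game}. We first annotate a tree with guesses about
how calls return. We then show that the guesses can be verified one jump at a
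time, and finally that the verification does not need the identity of the labels.

\head{Effects and excursions}
Let $\Theta=Q\times\{0,1\}\times Q$, so that $\Theta$ has $K$ subsets. For a
finite well-matched word $w$, its \emph{effect} $\eff(w)\subseteq\Theta$ consists
of the triples $(q,b,q')$ for which $\A$ has a run on $w$ from $q$ to $q'$, with
$b$ recording whether the run visits $Q_f$ after its first state. The empty word
has the effect $I=\{(q,0,q):q\in Q\}$. For $X,X'\subseteq\Theta$ let
\[
X\circ X'=\{(q,b\vee b',q''):(q,b,q')\in X,\ (q',b',q'')\in X'\}.
\]
Write $[q]=1$ if $q\in Q_f$ and $[q]=0$ otherwise. Let $\wrap_{C,j,m}(X)$ consist
of the triples $(q,\,[q_1]\vee b\vee[q'],\,q')$ such that, for some $h$ and $q_2$,
\[
(q,(C,j),q_1,h)\in\delta_c,\qquad (q_1,b,q_2)\in X,\qquad
(q_2,h,(C,j,m),q')\in\delta_r .
\]
Then $\eff(ww')=\eff(w)\circ\eff(w')$, and the word $(C,j)\,w\,(C,j,m)$ has the
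effect $\wrap_{C,j,m}(\eff(w))$. Both operations distribute over unions.

Fix a composition tree. For a label $x$ in scope at $v$, an \emph{$x$-excursion
of $v$} is a sequence of steps from $(v,\mathit{start}(v),\gamma)$ to
$(v,x,\gamma)$ that never pops $\gamma$. Its word is well matched, and the
possible words do not depend on $\gamma$. Let $\Sum(v,x)$ be the union of their
effects. A jump to $x$ has only the empty $x$-excursion, and has no excursion
for any other label.

Let $v$ carry the component $C$. A \emph{local move} at $v$ is either an internal
step at $v$, or a call $(C,j)$ followed by a $(vj,m)$-excursion of $vj$ and the
return $(C,j,m)$. The three rules give the following description.
\begin{quote}
$(*)$ The $x$-excursions of $v$ are exactly the sequences that consist of local
moves from the initial state to a call state of some port $j$, the call $(C,j)$,
an $x$-excursion of $vj$, and the return $(C,j,0)$.
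\end{quote}

\head{Contracts}
Intuitively, a contract states what may happen to $\A$ between a call and each of
its re-entries. Formally, a \emph{contract} for $C$ is a function $\sigma$ that
assigns a set $\sigma(j,m)\subseteq\Theta$ to each port $j$ and each
$1\le m\le k_j$. Contracts are ordered by pointwise inclusion. An
\emph{annotation} of a tree assigns a contract $\sigma_v$ to each component node.
The \emph{exact} annotation is $\sigma_v(j,m)=\Sum(vj,(vj,m))$.

The \emph{local graph} of $(C,\sigma)$ has the vertices $(s,q)$, where $s$ is a
state of $C$ and $q\in Q$. Its edges are marked by bits, and are of two kinds.
\begin{itemize}
\item For each internal step from $s$ to $s'$ with letter $\alpha$, and each
$(q,b,q')\in\eff(\alpha)$, there is an edge from $(s,q)$ to $(s',q')$ marked $b$.
\item For each call state $s=f_j\,s_1\cdots s_{k_j}$, each $m\ge1$, and each
$(q,b,q')\in\wrap_{C,j,m}(\sigma(j,m))$, there is an edge from $(s,q)$ to
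$(s_m,q')$ marked $b$.
\end{itemize}
Under the exact annotation, these edges are precisely the effects of the local
moves.

Let $s^0$ be the initial state of $C$. Let $R_j(C,\sigma)$ be the set of triples
$(q,b,q')$ for which some path leads from $(s^0,q)$ to a vertex $(s,q')$ with $s$
a call state of port $j$, where $b$ is the disjunction of the marks on the path.
Let $\Inf(C,\sigma)$ be the set of states $q$ for which some infinite path from
$(s^0,q)$ has infinitely many marks $1$. Both sets are monotone in $\sigma$.

\head{Checking the branches}
The \emph{record} of a maximal branch of an annotated tree lists a triple
$(C,\sigma,j)$ for each component node on the branch. Here $j$ is the port taken,
or $0$ if $C$ has no ports. A finite record is padded with $\#^\omega$.

We define a B\"uchi word automaton $\B$ on records. Intuitively, it follows the
pending calls of a computation accepted by $\A$. Let
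\[
\pend(C,j)=\{(q,[q'],q'):(q,(C,j),q',h)\in\delta_c\text{ for some }h\in P_f\}.
\]
The states of $\B$ are $Q\times\{0,1\}$ and an accepting sink $\top$. The states
in $Q_0\times\{0\}$ are initial and those in $Q\times\{1\}$ are accepting. On the
letter $(C,\sigma,j)$, a state $(q,b)$ may move to $\top$ if
$q\in\Inf(C,\sigma)$, and to $(q',b')$ if $j\ge1$ and
$(q,b',q')\in R_j(C,\sigma)\circ\pend(C,j)$. Only $\top$ can read $\#$. Enlarging
the contracts in an accepted record gives an accepted record.

\begin{claim}\label{cl:branch}
A tree is correct iff $\B$ rejects all the records of its exact annotation.
\end{claim}

\begin{proof}
Consider a computation, and a node $v$ that it enters initially or by a pending
call. The current stack is never popped afterwards, so no later configuration has
the form $(v,x,\gamma)$. Hence $v$ is a component node, and the computation
continues either with infinitely many local moves at $v$, or with finitely many
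local moves and another pending call. Conversely, every infinite sequence of steps
assembled in this way from the root is a computation.

A run of $\A$ on the computation splits in the same way. If there are finitely
many pending calls, an accepting run yields a finite run of $\B$ down the tree,
followed by a move to $\top$. If there are infinitely many, they follow an
infinite branch. The pieces between them are finite, so $\A$ visits $Q_f$
infinitely often iff the corresponding run of $\B$ visits $Q\times\{1\}$
infinitely often.

In the other direction, every edge of an exact local graph is witnessed by a
local move and a run of $\A$ on it. Concatenating such witnesses turns an
accepting run of $\B$ into a computation with an accepting run of $\A$.
\end{proof}

\head{Checking the jumps}
It remains to verify that an annotation contains the exact one. Intuitively, the
allowance of a label $x$ at a node is the set of effects that an $x$-excursion of
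that node may have without breaking the contract made where $x$ was bound.
Formally, let
\begin{align*}
\lift_{C,\sigma,j}(X)&=R_j(C,\sigma)\circ\wrap_{C,j,0}(X),\\
\pre_{C,\sigma,j}(X)&=\{\theta\in\Theta:\lift_{C,\sigma,j}(\{\theta\})\subseteq X\}.
\end{align*}
Since $\lift$ distributes over unions,
\begin{equation}\label{eq:adj}
\lift_{C,\sigma,j}(X')\subseteq X\quad\text{iff}\quad
X'\subseteq\pre_{C,\sigma,j}(X).
\end{equation}
In an annotated tree, define the \emph{allowance} $\Al(v,x)\subseteq\Theta$ of
each label in scope from the root downwards. If $v$ carries $C$, then
\[
\Al(vj,(vj,m))=\sigma_v(j,m),\qquad
\Al(vj,x)=\pre_{C,\sigma_v,j}(\Al(v,x))\quad\text{for $x$ in scope at $v$}.
\]
The annotation is \emph{valid} if $I\subseteq\Al(v,x)$ whenever $v$ is a jump to
$x$.

\begin{claim}\label{cl:valid}
The exact annotation is valid, and it is contained in every valid annotation.
\end{claim}

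\begin{proof}
For the exact annotation we show $\Sum(v,x)\subseteq\Al(v,x)$ by induction on the
distance from the binder of $x$. At the binder the two sets are equal. For the
step, $(*)$ and the induction hypothesis give
$\lift_{C,\sigma_v,j}(\Sum(vj,x))\subseteq\Sum(v,x)\subseteq\Al(v,x)$. So
$\Sum(vj,x)\subseteq\Al(vj,x)$ by (\ref{eq:adj}). At a jump to $x$ we have
$\Sum(v,x)=I$, which proves validity.

Now take any valid annotation. We show that $\eff(w)\subseteq\Al(v,x)$ for all
$v$, $x$ and all $x$-excursions $w$ of $v$, by induction on the length of $w$. If
$v$ is a jump, this is validity. Otherwise decompose $w$ by $(*)$. All the
excursions of children of $v$ inside $w$ are shorter than $w$. One that belongs
to a local move and ends with the label $(vi,m)$ therefore has its effect within
$\Al(vi,(vi,m))=\sigma_v(i,m)$. Hence the effect of the sequence of local moves is
contained in $R_j(C,\sigma_v)$. The last excursion has its effect within
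$\Al(vj,x)$. By (\ref{eq:adj}),
\[
\eff(w)\subseteq\lift_{C,\sigma_v,j}(\Al(vj,x))\subseteq\Al(v,x).
\]
In particular, $\Sum(vj,(vj,m))\subseteq\sigma_v(j,m)$.
\end{proof}

By the two claims and the monotonicity of $\B$, \emph{a tree is correct iff it has
a valid annotation all of whose records are rejected by $\B$.}

\head{The game}
Both the update of an allowance and the test at a jump depend on the label only
through its allowance. It is therefore enough to remember which allowances are
available.

The game $\Gm_k$ is played by Composer and Pathfinder. A position is a set $\X$ of
at most $k$ subsets of $\Theta$, and the initial position is empty. If
$I\subseteq X$ for some $X\in\X$, Composer may \emph{jump}, which ends the play.
If he does not jump, he chooses a component $C$ and a contract $\sigma$. If $C$ has
no ports, the play ends. Otherwise Pathfinder chooses a port $j$, and Composer
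chooses as the next position a subset, of size at most $k$, of
\[
\{\pre_{C,\sigma,j}(X):X\in\X\}\ \cup\ \{\sigma(j,m):1\le m\le k_j\}.
\]
A play has a record, just as a branch does. Composer wins if $\B$ rejects it.

Let $\D$ be a deterministic parity automaton for the complement of the language of
$\B$. The product of $\Gm_k$ with $\D$ is a finite parity game, in which a play
that has ended keeps feeding $\#$ to $\D$.

\begin{claim}\label{cl:game}
If there is a correct tree of width at most $k$, then Composer wins $\Gm_k$. If
there is any correct tree, then he wins $\Gm_K$. If he wins $\Gm_k$, then some
program has a correct tree of width at most $k$.
\end{claim}

\begin{proof}
Given a correct tree, Composer follows it with its exact annotation, keeping at
node $v$ the position $\{\Al(v,x):x\text{ is live at }v\}$. A label live at $vj$ is
either bound on the edge to $vj$ or live at $v$, so the updates are legal. The size
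of the position is bounded both by the width and by $K$. The jumps are legal by
Claim~\ref{cl:valid}, and all plays are won by Claim~\ref{cl:branch}.

Conversely, fix a positional winning strategy in the product game. Consider the
vertices $g=(\X,e)$, with $e$ a state of $\D$, at which a round can begin under
this strategy. For each of them introduce a procedure $F_g$ with a parameter
$y_X:o$ for every $X\in\X$. If the strategy jumps at $g$, put $F_g\,\bar y=y_X$ for
some $X\supseteq I$. If it chooses $(C,\sigma)$, and leads to the vertex $g_j$ after
port $j$, put
\[
F_g\,\bar y=C\;(\lambda z_1\dots z_{k_1}.\,F_{g_1}\,\bar u_1)\cdots
(\lambda z_1\dots z_{k_p}.\,F_{g_p}\,\bar u_p).
\]
In $\bar u_j$, the argument for the parameter $y_{X'}$ of $F_{g_j}$ is some $y_X$
with $\pre_{C,\sigma,j}(X)=X'$ or some $z_m$ with $\sigma(j,m)=X'$. The rules of
the game guarantee that there is one. The program calls the procedure of the
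initial vertex.

The tree of this program is the unfolding of the strategy. Every label live at a
node is among the at most $k$ arguments of the procedure called there. Annotate the
tree with the contracts that the strategy chooses. By induction on the depth, the
label passed as $y_X$ at a node has allowance $X$ at that node. So the annotation is
valid. Its records are records of plays won by Composer, and hence the tree is
correct.
\end{proof}

\head{Complexity}
None of the claims assumes that the components are finite-state. To construct the
game we only need the sets $R_j(C,\sigma)$ and $\Inf(C,\sigma)$. Membership in them
says that a finite automaton has a suitable run on some path of
$\BT(C\,f_1\cdots f_p)$. This is an MSO property, and the $f_j$ have order at most
one, so it is decidable by (F2). Solving $\Gm_K$ proves part 1 of
Theorem~\ref{thm:game}.

For a finite-state component, these sets are computed by a graph search in
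polynomial time. There are at most $(K+1)^k$ positions, and at most $K^{|\Lib|}$
contracts for each component. The automaton $\D$ has $2^{O(n\log n)}$ states and
$O(n)$ priorities. The product game can thus be built and solved in time
$2^{(k+1)\,\mathrm{poly}(|\A|,|\Lib|)}$, which proves part 2.

If each component has at most one port, a composition tree is a path. It has at
most one jump, so its width is at most one. In $\Gm_1$ Pathfinder then has no
choices, and the vertices of the product have descriptions of polynomial size. We
guess, one vertex at a time, a path to a cycle that satisfies the parity condition.
By Savitch's theorem this proves part 3, and completes the proof of
Theorem~\ref{thm:game}.

\section{Lower bounds}\label{sec:lower}

Fix $\Sigma_I=\{0,1,2\}$. When an input is used as a bit, $2$ counts as $1$. We use
the following finite-state components, where $b\in\{0,1\}$ and
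$H_{b,i}=\lambda k.\,\out{deq}_{b,i};k$.
\begin{align*}
\cmp{Stop}&=\out{stop}^\omega &&:o\\
\cmp{Pad}&=\lambda k.\,\out{pad};k &&:o\to o\\
\cmp{Say}_b&=\lambda k.\,\out{say}_b;k &&:o\to o\\
\cmp{Ask}&=\lambda k_0k_1.\,\out{ask}\;k_0\,k_1\,k_1 &&:o\to o\to o\\
\cmp{Try}&=\lambda f.\,\out{try}\,(f\,\out{miss}^\omega)(f\,\out{hit}^\omega)(f\,\out{hit}^\omega)
  &&:(o\to o)\to o\\
\cmp{Enq}_b&=\lambda f.\,\out{enq}_b\,(f\,H_{b,0})(f\,H_{b,1})(f\,H_{b,2})
  &&:((o\to o)\to o)\to o
\end{align*}
Only $\cmp{Ask}$ reveals its input to the program. The component $\cmp{Try}$ hides
its input in a label, and a jump to that label outputs $\out{hit}$ iff the input was
nonzero. The component $\cmp{Enq}_b$ hides its input $i$ in a \emph{handle} of type
$o\to o$, which outputs $\out{deq}_{b,i}$ whenever it is invoked. The libraries are
\begin{align*}
\Lib_1&=\{\cmp{Stop}\}, &
\Lib_2&=\{\cmp{Pad},\cmp{Say}_0,\cmp{Say}_1\}, &
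\Lib_3&=\Lib_2\cup\{\cmp{Ask}\},\\
\Lib_4&=\Lib_3\cup\{\cmp{Try}\}, &
\Lib_5&=\{\cmp{Pad},\cmp{Stop},\cmp{Enq}_0,\cmp{Enq}_1\}.
\end{align*}

\begin{theorem}\label{thm:lower}
LTL realizability over $\Lib_1$, $\Lib_2$, $\Lib_3$, $\Lib_4$ and $\Lib_5$ is hard for
PSPACE, EXPSPACE, 2EXPTIME, 3EXPTIME and $\Sigma^0_1$, respectively. Over $\Lib_5$ it
is undecidable already for safety formulas.
\end{theorem}

We first derive the lower bounds of Theorem~\ref{thm:main}. Write
$\rho\lhd\tau$ if there are closed terms $E:\rho\to\tau$ and $R:\tau\to\rho$, without
constants and with fixed points only at type $o$, such that
$R(Ex)=_{\beta\eta}x$. Replacing a finite-state component $C:\rho$ by the normal form
of $EC$, which is again finite-state, does not change the set of realizable formulas.
Indeed, a program can obtain each of the two components from the other by applying
$E$ or $R$.

Let $\rho=\rho_1\to\dots\to\rho_p\to o$ and $\tau=\tau_1\to\dots\to\tau_{p'}\to o$.
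Suppose that $\rho_i\lhd\tau_{\iota(i)}$ by $E_i,R_i$, for some injection $\iota$. Then
$\rho\lhd\tau$ by
\[
Eg=\lambda\bar y.\,g\,(R_1y_{\iota(1)})\cdots(R_py_{\iota(p)}),\qquad
Rf=\lambda\bar x.\,f\,N_1\cdots N_{p'},
\]
where $N_{\iota(i)}=E_ix_i$ and the other arguments have the form
$\lambda\bar z.\Omega$. We obtain in turn that $o\lhd\tau$ for every $\tau$; that
$(o^p\to o)\lhd\tau$ if $\tau$ has arity at least $p$; that $((o\to o)\to o)\lhd\tau$ if
$\tau$ has order at least two; and that $(((o\to o)\to o)\to o)\lhd\tau$ if $\tau$ has
order at least three. So in case $i$ of Theorem~\ref{thm:main}, the library $\Lib_i$ can
be given types in $\Ty$.

We now prove Theorem~\ref{thm:lower}. A formula about the inputs is realizable over
$\Lib_1$ iff it is valid, and LTL validity is PSPACE-hard with one proposition
\cite{DS02}. The other four cases use a common tool.

\head{Monitors}
Over $\Lib_2,\dots,\Lib_5$, a run follows a branch of the composition tree, and each
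node other than $\bot$ contributes one letter. Every node is reached by some run. A jump
or a $\cmp{Stop}$ contributes a \emph{final} letter, with output $\out{hit}$,
$\out{miss}$ or $\out{stop}$, and this output is then repeated forever. A \emph{trace}
is the word of a run, cut after its first final letter if there is one.

Intuitively, a monitor is a nondeterministic automaton, with exponentially many states,
that looks for an error in a trace. Formally, a \emph{monitor} with $\ell\ge1$ state bits
consists of Boolean formulas $\mathit{init}(\bar x)$,
$\mathit{step}_\alpha(\bar x,\bar x')$ and $\mathit{alarm}_\alpha(\bar x)$, where
$\alpha$ ranges over the letters whose output is not $\out{pad}$. It \emph{flags} a word
$\alpha_0\cdots\alpha_t$ if there are $\bar x_0,\dots,\bar x_t\in\{0,1\}^\ell$ that
satisfy $\mathit{init}(\bar x_0)$, $\mathit{step}_{\alpha_i}(\bar x_i,\bar x_{i+1})$ for
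$i<t$, and $\mathit{alarm}_{\alpha_t}(\bar x_t)$. A composition tree \emph{passes} the
monitor if it contains neither $\cmp{Pad}$ nor $\bot$, and no prefix of a trace is
flagged. Its \emph{padding} is obtained by inserting $\ell$ copies of $\cmp{Pad}$ above
every node.

\begin{lemma}\label{lem:monitor}
From a monitor one can compute in polynomial time an LTL safety formula $\varphi$ such
that, over each of $\Lib_2,\dots,\Lib_5$, the trees that realize $\varphi$ are exactly the
paddings of the trees that pass the monitor.
\end{lemma}

\begin{proof}
We let the inputs read by $\cmp{Pad}$ spell a run of the monitor. For $0\le i<\ell$,
substitute $\nx^i(\inp\ne0)$ for $x_i$ and $\nx^{\ell+1+i}(\inp\ne0)$ for $x'_i$. Let
\begin{align*}
\mathit{blk}&=\textstyle\bigwedge_{i<\ell}\nx^i\out{pad}\ \wedge\ \nx^\ell\neg\out{pad},\\
\mathit{fmt}&=\mathit{blk}\wedge\mathbf{G}\bigl((\neg\out{pad}\wedge\neg\mathit{final})\to\nx\mathit{blk}\bigr),\\
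\mathit{run}&=\mathit{init}\wedge\Bigl(\bigl(\mathit{blk}\to\textstyle\bigvee_\alpha(\nx^\ell\alpha\wedge\mathit{step}_\alpha)\bigr)
\ \mathbf{U}\ \bigl(\mathit{blk}\wedge\textstyle\bigvee_\alpha(\nx^\ell\alpha\wedge\mathit{alarm}_\alpha)\bigr)\Bigr),
\end{align*}
and $\varphi=\mathit{fmt}\wedge\neg\mathit{run}$. A tree realizes $\mathit{fmt}$ iff it is
the padding of a tree without $\cmp{Pad}$ and $\bot$. In that case $\mathit{blk}$ holds
exactly at the beginnings of the padding blocks. The inputs in these blocks are arbitrary
and do not affect the rest of the run. So some run satisfies $\mathit{run}$ iff a prefix of
some trace of the unpadded tree is flagged.
\end{proof}

For $\Lib_2$, $\Lib_3$ and $\Lib_4$, Theorem~\ref{thm:game} shows that a realizing tree
exists iff a realizing program does. It thus suffices to decide whether some tree passes a
given monitor.

\head{Delay games}
A \emph{delay game} has a finite set $Z$ of states, distinct states $z_0$ and
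$z_{\mathit{bad}}$, a function $\delta:Z\times\{0,1\}^3\to Z\times\{0,1\}$, and a delay
$\Delta$. In round $t=0,1,\dots$ the bit \emph{read} is $r_t=0$ if $t<\Delta$, and
$r_t=w_{t-\Delta}$ otherwise. Eve picks a bit $e_t$, then Adam picks a bit $a_t$, and
$(z_{t+1},w_t)=\delta(z_t,r_t,e_t,a_t)$. Eve wins if $z_{\mathit{bad}}$ is never reached.

Let $n$ be given in unary. Deciding whether Eve wins is 3EXPTIME-hard for
$\Delta=2^{2^n}$ and 2EXPTIME-hard for $\Delta=2^n$. It is EXPSPACE-hard for $\Delta=2^n$
when $\delta$ ignores Adam's bit. To see this, recall that alternating space $s$ equals
time $2^{O(s)}$ \cite{CKS81}. Take a halting alternating machine with binary branching and
the appropriate space bound; in the last case take it deterministic. Code tape cells by
blocks of bits whose length is a power of two, with the blank coded by zeros, and choose $n$
so that $\Delta$ bits hold the tape. The last $\Delta$ bits written serve as a circular tape.
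The control $Z$ first writes an end marker and the initial configuration. In each later
sweep it copies the tape through a window of three cells and performs one step of the
machine, selected by Eve's or Adam's bit. It enters $z_{\mathit{bad}}$ if the machine rejects.

For $\Delta=2^n$ we code a round by three nodes: a $\cmp{Say}$ for $r_t$, a $\cmp{Say}$ for
$e_t$, and an $\cmp{Ask}$ for $a_t$. The last is omitted if Adam's bit is ignored. The monitor
computes $z_t$ and $w_t$ from these bits. It flags a wrong format, a visit to
$z_{\mathit{bad}}$, and a wrong $r_t$. To detect a wrong $r_t$ it either counts the first
$\Delta$ rounds, or guesses a round, stores the bit written there, and counts $\Delta$ further
rounds. This takes $O(n+\log|Z|)$ state bits and formulas of polynomial size. The passing trees
are exactly Eve's winning strategies. This proves the bounds for $\Lib_2$ and $\Lib_3$.

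\head{Exceptions as objections}
Let now $N=2^n$ and $\Delta=2^N$. A monitor can no longer count to $\Delta$. Intuitively, we
let the environment supply the bit $r_t$. The program may object to a false value by throwing
an exception to the round in which the bit was written. The monitor then has to check only this
one pair of rounds.

Formally, a round over $\Lib_4$ consists of:
\begin{enumerate}
\item a $\cmp{Try}$, which binds the label of the round;
\item $N$ nodes $\cmp{Say}$ that spell an \emph{address}, least significant bit first;
\item an $\cmp{Ask}$, whose input is the \emph{claim} of the round;
\item either a jump, or a $\cmp{Say}$ for $e_t$ followed by an $\cmp{Ask}$ for $a_t$.
\end{enumerate}
Let $\tilde r_t$ be $0$ for $t<\Delta$, and the claim of round $t$ otherwise. Along a trace,
compute $z_t$ and $w_t$ with $\tilde r_t$ in place of $r_t$. A round is \emph{marked} if its
$\cmp{Try}$ read a nonzero input. The monitor looks for four errors.
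\begin{description}
\item[(a)] The outputs do not follow the format.
\item[(b)] The address of some round $t$ is not $t\bmod\Delta$.
\item[(c)] The state $z_{\mathit{bad}}$ is reached.
\item[(d)] The trace ends with $\out{hit}$ in round $t$, exactly one round $t'$ is marked, and
either $t\ne t'+\Delta$ or $\tilde r_t=w_{t'}$.
\end{description}

Error (a) needs a counter for the position in the round. For (b), the monitor checks that the
first address is zero. It also guesses a round and a bit position, computes that bit of the
successor address, and compares it with the next round.

Errors (c) and (d) need to be recognized only on traces free of (a) and (b). On such a trace,
$t\ge\Delta$ iff an earlier round had the address $1\cdots1$. Moreover, $t\ne t'+\Delta$ iff the
addresses of $t'$ and $t$ differ in some position, or the number of addresses $1\cdots1$ in rounds
$t',\dots,t-1$ is not one. So at the marked round the monitor guesses a position and stores it,
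together with the address bit in that position and, later, $w_{t'}$. It counts the marked rounds
and the addresses $1\cdots1$ up to two. Altogether it uses a constant number of registers of
$O(n+\log|Z|)$ bits, which are copied, incremented, compared, or updated by $\delta$. Its formulas
have polynomial size.

\begin{claim}\label{cl:object}
Eve wins the delay game iff some tree over $\Lib_4$ passes this monitor.
\end{claim}

\begin{proof}
Suppose that Eve wins. Take the tree that writes the correct addresses and follows her strategy
as long as $\tilde r_t=r_t$. At the first round $t$ with $\tilde r_t\ne r_t$, necessarily
$t\ge\Delta$, it jumps to the label of round $t-\Delta$. Errors (a) and (b) do not occur. Neither
does (c), since the completed rounds form a play consistent with Eve's strategy. If a trace ends
with $\out{hit}$, the target of the jump is marked. If it is the only marked round, then
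$t'=t-\Delta$ and $\tilde r_t\ne w_{t'}$, so (d) does not occur.

Conversely, take a passing tree and a branch on which all the claims are true. Suppose that the
branch ends in round $t$ with a jump. The target is the label of some round $t'\le t$. The inputs
read by $\cmp{Try}$ do not affect the branch, so there is a trace along it in which only $t'$ is
marked. This trace ends with $\out{hit}$, and if $t=t'+\Delta$ then $\tilde r_t=w_{t'}$. This is
error (d), a contradiction. So all branches with true claims are infinite. Their bits $e_t$ define
a strategy for Eve, and it wins because (c) does not occur.
\end{proof}

This proves the bound for $\Lib_4$. It also shows that the doubly exponential width obtained in
Section~\ref{sec:alg} cannot be avoided.

\begin{corollary}\label{cor:width}
There are LTL formulas $\varphi_n$ of size polynomial in $n$ that are realizable over $\Lib_4$,
but only by trees of width at least $2^{2^n}$.
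\end{corollary}

\begin{proof}
Take the game that always writes $0$, and enters $z_{\mathit{bad}}$ exactly when it reads $1$. Eve
wins it. In a passing tree, follow the branch on which all inputs are $0$. If in a round
$t\ge\Delta$ the claim is changed to $1$, the tree must jump at once, by (a) and (c). By (d), the
target is the label of round $t-\Delta$. So the labels of rounds $0,\dots,\Delta-1$ are all live at
the beginning of round $\Delta$.
\end{proof}

\head{Handles as a queue}
A jump to a label ends the current activation, whereas handles can be invoked one after another.
This is enough to implement a queue. A \emph{queue machine} is a deterministic finite control with
an initially empty queue of bits. Each control state enqueues a fixed bit, dequeues a bit and
branches on it, accepts, or rejects. Queue machines simulate Turing machines. Thus acceptance is
$\Sigma^0_1$-complete, and the accepting machines are recursively inseparable from the rejecting
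ones.

A tree over $\Lib_5$ without $\cmp{Pad}$ and $\bot$ is a path of nodes
$\cmp{Enq}_b(\lambda x.\,\cdot)$ and invocations $x(\cdot)$, which is infinite or ends with
$\cmp{Stop}$. Let $x_1,x_2,\dots$ be its handles in the order of their creation. In a trace, the
\emph{color} of a handle is the input read when it was created. An invocation outputs
$\out{deq}_{b,i}$, where $b$ is the bit of the handle and $i$ is its color. Given a queue machine,
we use a monitor that looks for two errors.
\begin{description}
\item[(a)] An output is not the one prescribed by the current control state. An enqueuing state
prescribes the appropriate $\out{enq}_b$. A dequeuing state prescribes any $\out{deq}_{b,i}$, and
the control branches on $b$. An accepting state prescribes $\out{stop}$. In a rejecting state every
output is an error.
\item[(b)] The colors of the handles created so far form a word in $0^*12^*$, but the colors of the
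invocations so far do not form a prefix of such a word.
\end{description}

\begin{claim}\label{cl:fifo}
No trace has error (b) iff, for every $t$, the $t$-th invocation, if there is one, invokes $x_t$.
\end{claim}

\begin{proof}
If the invocations are in order, their colors form a prefix of the colors of the created handles,
so (b) does not occur. Otherwise, let the first deviation be the $t$-th invocation, which invokes
$x_j$ with $j\ne t$. The handle $x_{\min(j,t)}$ has been created by then. Give it color $1$, the
earlier handles color $0$, and the later ones color $2$. If $j<t$, the first $t$ invocations show
color $1$ twice. If $j>t$, they show $0^{t-1}2$. In both cases (b) occurs.
\end{proof}

A passing tree therefore spells the true run of the machine. If the machine accepts, its run gives
a finite passing tree, whose padding is itself a program. If it rejects, no tree passes. So for the
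safety formula $\varphi$ of Lemma~\ref{lem:monitor}, realizability separates the accepting machines
from the rejecting ones, and is undecidable. Moreover, $\varphi\wedge\mathbf{F}\,\out{stop}$ is
realizable iff the machine accepts. This completes the proofs of Theorems~\ref{thm:lower}
and~\ref{thm:main}.

A branching-time formula can inspect a label on a side branch while the main branch goes on. This
brings the undecidability down by one order.

\begin{corollary}\label{cor:ctl}
CTL$^*$ realizability is undecidable over a fixed finite-state library of order two.
\end{corollary}

\begin{proof}
Take $\cmp{Pad}$, $\cmp{Stop}$, $\cmp{Ask}$, and the two components of type $(o\to o)\to o$ obtained
from $\cmp{Enq}_b$ by replacing $H_{b,i}$ with $\out{deq}_{b,i}^\omega$. Translate an invocation
$x\,M$ to $\cmp{Ask}\,M\,x$. Let
$D_{b,i}=\out{ask}\wedge\mathbf{E}(\inp=1\wedge\nx\out{deq}_{b,i})$, where a path quantifier ranges
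over the branches from the current node of the behavior, including the input read at that node. Let
$\psi$ be $\varphi\wedge\mathbf{F}\,\out{stop}$ with each atom $\out{deq}_{b,i}$ replaced by
$D_{b,i}$, and consider
\[
\mathbf{A}\Bigl(\mathbf{G}(\out{ask}\to\inp=0)\ \to\ \psi\wedge
\mathbf{G}\bigl(\textstyle\bigwedge_{b,i}\neg\out{deq}_{b,i}\wedge
(\out{ask}\to\bigvee_{b,i}D_{b,i})\bigr)\Bigr).
\]
Only jumps output $\out{deq}_{b,i}$. So the last conjunct says that the leftmost branch contains no
jump, and that the second argument of each $\cmp{Ask}$ on it is a jump. That is, the tree is the
translation of a tree over $\Lib_5$. The monitor ignores the inputs read at invocations, so $\psi$
holds on all the selected runs iff the original tree realizes $\varphi\wedge\mathbf{F}\,\out{stop}$.
\end{proof}

\section{Discussion}

We classified LTL synthesis from finite-state libraries by the types of their interfaces, with
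arbitrary $\lambda Y$-terms as the connecting code. At order two, higher-order programming adds no
power to this code. By Theorem~\ref{thm:game}, whatever is realized by any composition tree, even an
uncomputable one, is realized by first-order procedures that pass labels. What matters is the number
of live labels. If it is limited to an exponential in the size of the input, part 2 of the theorem
keeps the problem in 2EXPTIME, as for the compositions of \cite{LV11}. By
Corollary~\ref{cor:width}, every such limit loses realizable specifications.

The undecidability at order three needs very little from the library. The component $\cmp{Enq}_b$ is
a constructor for an immutable object with one private field and one method, and the programs in the
reduction are straight-line code. An object library becomes undecidable in this way without mutable
fields or inheritance. It is enough that a client can keep arbitrarily many objects whose contents
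the specification sees and the client does not.

Our classification concerns a single base type. With several base types, an interface can itself limit
how often handles are created or used, and the boundary should then depend on more than the order. We
leave this case open.

\end{document}
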